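# Tropical Restricted Boltzmann Machines: Parameter Counting Is Exact for Large Visible Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

As the weights of a restricted Boltzmann machine (RBM) grow, its rescaled log-probabilities converge to a sum of rectified linear units on the Boolean cube. Cueto, Morton and Sturmfels conjectured in 2010 that this limit, the tropical RBM, always has the dimension predicted by counting parameters. The known cases come from error-correcting codes, which miss exponentially many hidden-layer sizes. We prove the conjecture for every number of hidden units whenever there are $n\ge 2048$ visible units. For every $n$, we prove it for all but $O(n^2)$ hidden-layer sizes, so only finitely many cases remain. The second result follows from a theorem for arbitrary finite input sets, which identifies the dimension of a shallow ReLU model with a matroid union rank, up to $2n+1$ units. As consequences, we determine the exact size at which a large RBM represents an open set of energies at all low temperatures, and we bound the interpolation width of ReLU networks without a general-position assumption.

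## 1. Introduction

An RBM with $n$ visible and $m$ hidden units has $(m+1)(n+1)-1$ parameters, and its distributions lie in a simplex of dimension $2^n-1$. A basic question about the architecture is whether any of these parameters are wasted. Cueto, Morton and Sturmfels (2010) conjectured that none are, both for the RBM and for its tropical limit. The tropical model governs sharply peaked distributions and maximum a posteriori inference. It must have full dimension if the RBM is to be a universal approximator.

Montúfar and Morton (2017) proved the conjecture for the RBM itself. The tropical conjecture is stronger and was left open (see Montúfar, 2018). It is known when the cube can be packed with, or covered by, $m+1$ Hamming balls of radius one. This settles every $m$ if $n+1$ is a power of two. For even $n$, however, neither a packing nor a covering exists when $2^n/(n+2)<m+1<2^n/n$.

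We close this gap by letting a hidden unit account for vertices that lie far apart. If a vertex lies on the kink of a unit, then moving the kink to one side or the other raises the rank of the Jacobian. This turns most of the problem into an assignment of vertices to units. Our contributions are as follows.

(i) **Arbitrary Inputs.** For every finite subset of $\mathbb R^n$, we bound the dimension of the shallow ReLU model above and below by matroid union ranks (Theorem 1).

(ii) **Exact Dimension.** We prove the tropical conjecture for all $m$ and all $n\ge2048$ (Theorem 2).

(iii) **Representation Thresholds.** We derive an interpolation bound for arbitrary data (Corollary 2) and an exact low-temperature threshold for RBMs (Corollary 3).

### 1.1. Summary of the problem

Let $\mathcal A$ be the space of affine functions on $\mathbb R^n$, and let $d:=n+1$ be its dimension.

**Tropical Model.** The log-probabilities of an RBM have the form $a+\sum_{j=1}^m\log(1+e^{w_j})$, with $a,w_j\in\mathcal A$. Replacing $\log(1+e^s)$ by $[s]_+=\max\{s,0\}$ gives, for a finite set $X\subset\mathbb R^n$,
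$$
T_m(X):=\Big\{\Big(a+\sum_{j=1}^m[w_j]_+\Big)\Big|_X \;:\; a,w_1,\dots,w_m\in\mathcal A\Big\}\subseteq\mathbb R^X .
$$
The tropical RBM is $T_m(\{0,1\}^n)$ modulo constants. We keep the constants, which adds one to every dimension. The conjecture then reads
$$
\dim T_m(\{0,1\}^n)=\min\{(m+1)d,\;2^n\}. \tag{CMS}
$$

**Rank Formulation.** If no $w_j$ vanishes at a point of $X$, the parametrization agrees locally with the linear map
$$
J_w(a,v_1,\dots,v_m):=\Big(a+\sum_{j=1}^m \mathbf 1[w_j>0]\,v_j\Big)\Big|_X .
$$
Thus $T_m(X)$ is a finite union of closed polyhedral cones, and $\dim T_m(X)=\max_w\operatorname{rank}J_w$. We call the term $a$ the *affine unit*. It is active everywhere and has no kink.

**Background on Hamming Codes.** Write $\delta$ for Hamming distance, $\oplus$ for addition modulo two, and $\bar h$ for the complement of a binary vector $h$. For fixed $h$, the function $\delta(\cdot,h)$ is affine on the cube. The star $\operatorname{St}(h):=\{u:\delta(u,h)\le1\}$ is an affine basis. If $t+1\ge4$ is a power of two, the Hamming code $H\subset\{0,1\}^t$ has $2^t/(t+1)$ words at pairwise distance at least three. It contains $0$ and is closed under complement, and the stars of its words partition $\{0,1\}^t$.

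## 2. Dimension on Arbitrary Inputs

Section 2.1 bounds the dimension for any finite $X\subset\mathbb R^n$. Section 2.2 applies the bounds to the cube and to interpolation.

### 2.1. Matroid Bounds

Let $U_s(X)$ be the largest size of a union of $s$ affinely independent subsets of $X$, with $U_s(X)=0$ for $s\le0$.

**Theorem 1 (Dimension bounds).** *For every finite $X\subset\mathbb R^n$ and every $m\ge0$,*
$$
U_{m-2n}(X)\;\le\;\dim T_m(X)\;\le\;U_{m+1}(X).
$$

The proof is in Appendix B.1. It cuts off one affine basis per hidden unit until a proper flat becomes the densest part of what remains. The same units then serve both that flat and its complement, through separate parameters. Each split costs two units and lowers the rank of both subproblems.

**Remark 1 (Defective inputs).** The upper bound is not always attained. Let $X$ consist of the corners and edge midpoints of a triangle, so that $U_2(X)=6$. Any line missing $X$ leaves two corners and their midpoint on one side, so $\dim T_1(X)\le5$. An exact result must therefore use more about the input set.

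### 2.2. Consequences

**Corollary 1 (Polynomial window).** *For every $n$, (CMS) holds if $m\le 2^n/d-2d^2$ or $m\ge 2^n/d+2n$.*

**Corollary 2 (Interpolation width).** *Let $s$ be the smallest number of affinely independent sets that cover $X$. Let $m^\star$ be the smallest $m$ such that every real function on $X$ has the form $a+\sum_{j=1}^m\pm[w_j]_+$. Then*
$$s-1\le m^\star\le 2s+4n.$$

Both corollaries are proved in Appendix B.2.

## 3. Dimension on the Cube

We now remove the additive loss. Section 3.1 gives two rules for eliminating vertices, and Section 3.2 uses them to obtain (CMS).

### 3.1. Reduction Rules

A *system* consists of a finite set $E\subset\mathbb R^n$ and a subspace $W_j\subseteq\mathcal A$ for each hidden unit $j$. It is *admissible* if no $W_j$ vanishes identically at a point of $E$. It is *solvable* if there are $w_j\in W_j$, with no zeros on $E$, such that
$$
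\mathcal A|_E+\sum_j\mathbf 1[w_j>0]\,W_j|_E=\mathbb R^E .
$$

**Lemma 1 (Peeling).** *In an admissible system, let $w\in W_j$ have no zero on $E$, and let $B:=\{x\in E:w(x)>0\}$. Suppose that $W_j|_B=\mathbb R^B$. If deleting $B$ and unit $j$ gives a solvable system, then the original system is solvable.*

**Lemma 2 (Pinning).** *In an admissible system, fix a point $p\in E$ and a unit $j$. If deleting $p$ and replacing $W_j$ by $\{v\in W_j:v(p)=0\}$ gives a solvable system, then the original system is solvable.*

The proofs are in Appendix C.1. Pinning is the more flexible rule, since it does not restrict which other units are active at $p$.

### 3.2. Exact Dimension

**Theorem 2 (Expected dimension).** *For every $n\ge2048$ and every $m\ge0$, (CMS) holds. Equivalently, the tropical RBM has dimension $\min\{mn+m+n,\;2^n-1\}$.*

The proof occupies Appendix C.2. We outline it here.

We divide the cube into subcubes, called cells, and use seven coordinates to order the vertices into levels. Most units peel a small set at a low level of their own cell and pin one vertex in each adjacent cell. The pinned vertices can be chosen almost freely, so only their number in each cell has to be controlled. Rounding leaves an imbalance of $O(n)$ vertices per cell. We absorb it with a further family of units, each of which can pin a vertex in any cell. Eliminating the levels from top to bottom leaves a linear system that we solve directly.

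### 3.3. Low-Temperature Representation

Call a function $f$ on the cube *representable at low temperature* if, for all sufficiently large $\beta$, the RBM exactly represents the distribution proportional to $e^{\beta f}$.

**Corollary 3 (Exact threshold).** *Let $n\ge2048$. The set of functions representable at low temperature with $m$ hidden units has nonempty interior if and only if*
$$m\ge\lceil 2^n/(n+1)\rceil-1.$$

See Appendix C.3 for the proof.

## 4. Conclusion

We have shown that parameter counting gives the exact dimension of every tropical RBM with at least 2048 visible units. On arbitrary inputs, a matroid union rank determines the dimension up to $2n+1$ hidden units.

**Limitations.** Finitely many cases of the conjecture remain open, all with $n<2048$ and with $m$ between the bounds of Corollary 1. We have not optimized the constant 2048. Full tropical dimension is necessary for universal approximation, but our results do not show that it is sufficient.

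## A. Related Work

**Dimension of RBMs.** Cueto et al. (2010), building on Draisma (2008), introduced the rank formulation and its connection with codes. The asymptotically perfect codes of Kabatyanskii and Panchenko (1988) confine the unresolved sizes to $m=(1+o(1))2^n/n$. The bounds of Johnson (1962) and van Wee (1988) give the exponential gap quoted in Section 1. Montúfar and Morton (2017) determine the dimension of the ordinary RBM using the secant dimensions of Catalisano et al. (2011). That dimension only bounds the tropical dimension from above. Theorem 2 gives an elementary proof of their result for large $n$. Corollary 1 is similar in form to the results of Taveira Blomenhofer and Casarotti (2023), who establish expected secant dimensions outside a short window.

**Shallow ReLU networks.** The rank of $J_w$ is an instance of the batch functional dimension of Grigsby et al. (2022). Interpolation with $O(\lceil|X|/n\rceil)$ units is known for inputs in general position (Baum, 1988; Bubeck et al., 2020), an assumption that the cube violates. Passing from full rank to interpolation by doubling is a known argument (Blekherman and Teitler, 2015; Madden and Thrampoulidis, 2024).

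**Proof techniques.** Peeling is related to the sequential star packings of Montúfar et al. (2015). Splitting along a densest flat is standard in matroid partitioning. Lemma 2 uses the jump of a piecewise constant function across a hyperplane, a device studied by Varchenko and Gelfand (1987).

## B. Proofs in Section 2

### B.1. Proof of Theorem 1

Let $E$ be finite and nonempty, and let $W\subseteq\mathcal A$ be a subspace with no common zero on $E$. Put
$$\operatorname{rk}S:=\dim W|_S,\qquad \Gamma(E):=\max_{\emptyset\ne S\subseteq E}\frac{|S|}{\operatorname{rk}S}.$$
Call $S$ *independent* if $|S|=\operatorname{rk}S$, and a *basis* of $E$ if also $\operatorname{rk}S=\operatorname{rk}E$.

**Lemma 3 (Separable basis).** *Let $g\in W$ have no zero on $E$, and let $O\subseteq\mathcal A$ be open and nonempty. There is $w\in O+W$, with no zero on $E$, such that $B:=\{x\in E:w(x)g(x)>0\}$ is a basis of $E$.*

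*Proof.* Subtracting a large multiple of $g$ from an element of $O$ gives $B=\emptyset$. Suppose that $B$ is independent but is not a basis. Choose $v\in W$ that vanishes on $B$ and has $v(x)g(x)>0$ for some $x\in E$.

Evaluations at two distinct points are linearly independent on $\mathcal A$. We can therefore perturb $w$ within the open set $O+W$, keeping its signs, so that the ratios $w(x)/v(x)$ are distinct over the points with $v(x)\ne0$. Increase $\lambda$ from zero until just after the first sign change of $w+\lambda v$ on $E$. Exactly one point joins $B$, and $v$ is nonzero there, so $B$ remains independent. Repeat until $B$ is a basis. ∎

**Lemma 4 (Spanning).** *Let $r=\operatorname{rk}E$ and $M\ge\Gamma(E)+2(r-1)$. For any nonempty open sets $O_1,\dots,O_M\subseteq\mathcal A$, there are $w_j\in O_j+W$, with no zeros on $E$, such that*
$$V:=\sum_j\operatorname{sgn}(w_j)\,W|_E=\mathbb R^E.$$

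*Proof.* We use induction on $r$. Each $w_j$ chosen below can be perturbed to have no zero on $E$, and unused units are set arbitrarily. Choose $g\in W$ with no zero on $E$, and choose $w_M\in O_M+W$ with the same signs as $g$.

Start with $E_0=E$. Call $E_i$ *balanced* if $|E_i|>r$ and every set attaining $\Gamma(E_i)$ has rank $r$. In that case $\Gamma(E_i)=|E_i|/r$. While $E_i$ is balanced, apply Lemma 3 to obtain $w_{i+1}$ and a basis $B_{i+1}$ of $E_i$, and set $E_{i+1}=E_i\setminus B_{i+1}$. At such a step $\Gamma(E_i)=\Gamma(E)-i>1$, so $i+1<M$ and the unit is available.

On $E_i$ we have
$$\operatorname{sgn}w_{i+1}+\operatorname{sgn}w_M=2\operatorname{sgn}(g)\,\mathbf 1_{B_{i+1}}.$$
Hence $V|_{E_i}$ contains every function supported on $B_{i+1}$. It therefore suffices to achieve $V|_{E_s}=\mathbb R^{E_s}$ for the first unbalanced set $E_s$, which is nonempty.

If all sets attaining $\Gamma(E_s)$ have rank $r$, then $|E_s|=\operatorname{rk}E_s=r$, and unit $M$ suffices. This is always the case when $r=1$.

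Otherwise, let $S$ attain $\Gamma(E_s)$ with $\operatorname{rk}S<r$, and let $W':=\{v\in W:v|_S=0\}$. For $S'\subseteq E_s\setminus S$,
$$
|S'|+|S|\le\Gamma(E_s)\big(\dim W'|_{S'}+\operatorname{rk}S\big),
\qquad\text{so}\qquad
|S'|\le\Gamma(E_s)\dim W'|_{S'} .
$$
In particular, $W'$ has no common zero on $E_s\setminus S$. Both $(S,W)$ and $(E_s\setminus S,W')$ have rank at most $r-1$, and their values of $\Gamma$ are at most $\Gamma(E_s)$. By monotonicity, $\Gamma(E_s)\le\Gamma(E)-s+1$. The number of unused units is thus
$$
M-s-1\ge\Gamma(E_s)+2(r-2).
$$

Apply the induction hypothesis to $(S,W)$ with these units. Let $O_j'$ be the open subset of $O_j+W$ with the resulting signs on $S$. If $E_s\setminus S$ is nonempty, apply the hypothesis again to $(E_s\setminus S,W')$, with the same units and the sets $O'_j$. This leaves the signs on $S$ unchanged. Now $V|_{E_s}$ restricts onto $\mathbb R^S$ and contains every function vanishing on $S$, so it equals $\mathbb R^{E_s}$. ∎

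*Proof of Theorem 1.* For the upper bound, take a nonzero minor of $J_w$ of maximum size and expand it along the $m+1$ column blocks. Some term is nonzero. That term partitions the rows into $m+1$ affinely independent sets.

For the lower bound, let $m>2n$, and let $E\subseteq X$ be a union of $m-2n$ affinely independent sets. With $W=\mathcal A$ we have $\Gamma(E)\le m-2n$ and $r\le n+1$, so Lemma 4 applies with $M=m$. Perturb the $w_j$ to have no zeros on $X$. Since $\operatorname{sgn}w_j=2\cdot\mathbf 1[w_j>0]-1$, we obtain $\operatorname{rank}J_w\ge|E|$. ∎

### B.2. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The matroid union theorem (Edmonds, 1968) states that
$$U_s(X)=\min_{S\subseteq X}\big(|X\setminus S|+s\operatorname{rk}S\big),$$
where $\operatorname{rk}$ is affine rank. A set of cube vertices of rank $r\ge1$ has at most $2^{r-1}$ elements. For $s\ge1$, concavity of $sr-2^{r-1}$ in $r$ then gives $U_s(\{0,1\}^n)=\min\{sd,2^n\}$. By Theorem 1, this settles $m\ge2^n/d+2n$.

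With $\lfloor2^n/d\rfloor+2n$ hidden units, Theorem 1 gives a map $J_w$ whose kernel has dimension at most $(2n+1)d$. Every nonzero kernel vector involves a hidden unit, and deleting that unit lowers the kernel dimension. After at most $(2n+1)d$ deletions, the map is injective and at least $2^n/d-2d^2$ units remain. Further deletions preserve injectivity. ∎

*Proof of Corollary 2.* Output signs do not change the rank of $J_w$. Interpolation therefore requires $U_{m+1}(X)=|X|$, which means $m+1\ge s$. Conversely, $T=T_{s+2n}(X)$ has an interior point by Theorem 1. Thus $T-T$ is a cone containing a neighborhood of zero, and it equals $\mathbb R^X$. ∎

## C. Proofs in Section 3

### C.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take a solution of the smaller system. By admissibility, we can perturb it to have no zeros on $B$. Set $w_j=w$. Unit $j$ contributes all functions supported on $B$, and the other contributions restrict onto $\mathbb R^{E\setminus B}$. ∎

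*Proof of Lemma 2.* Take a solution of the smaller system, perturbed so that $w_i(p)\ne0$ for $i\ne j$. Choose $g\in W_j$ with $g(p)=1$. For small $\varepsilon>0$, let
$$J^\pm:\mathcal A\times\prod_iW_i\to\mathbb R^E$$
be the Jacobians obtained by using $w_j\pm\varepsilon g$ for unit $j$.

The two maps agree on $E\setminus\{p\}$. They are onto $\mathbb R^{E\setminus\{p\}}$ even under the restriction $v_j(p)=0$. Hence there is a parameter vector $\theta$ with $v_j(p)=1$ such that both $J^\pm\theta$ vanish outside $p$. Since $(J^+\theta)(p)-(J^-\theta)(p)=1$, one of the maps has the indicator of $p$ in its image. That map is onto $\mathbb R^E$. ∎

### C.2. Proof of Theorem 2

If $d$ is a power of two, Hamming stars partition the cube. We peel all but one of them and give the last to the affine unit. The resulting $J_w$ is bijective, and adding or deleting units proves (CMS).

Otherwise, write $2^n=Md+\varrho$ with $1\le\varrho<d$. Let $R$ consist of a vertex $c$, specified below, and its neighbors in a set $I_0$ of $\varrho-1$ directions. This set is affinely independent, and it is the positive set of
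$$\tfrac32-\sum_{i\in I_0}|x_i-c_i|-2\sum_{i\notin I_0}|x_i-c_i|.$$
It suffices to prove the following claim.

> The system on $\{0,1\}^n\setminus R$ with $M-1$ hidden units and all $W_j=\mathcal A$ is solvable.

Indeed, the corresponding $J_w$ has rank $Md$ and is injective, which settles $m\le M-1$. One more unit peels $R$, which settles $m\ge M$.

#### C.2.1. Parameters

Let $D$ be the power of two with $D/2<d<D$, so that $D\ge4096$. Set
$$
t=\frac D{128}-1,\qquad k=n-7-t,\qquad q=\frac{2^t}{t+1},\qquad G=2D .
$$
Then
$$
t\ge31,\qquad 63(t+1)-6\le k<D,\qquad q\ge4D^2,\qquad qD=2^{t+7}. \tag{1}
$$
The bound on $q$ is the inequality $2^t\ge2^{16}(t+1)^3$, which holds for $t\ge31$.

Write vertices as $(z,u,y)\in\{0,1\}^7\times\{0,1\}^t\times\{0,1\}^k$. The *cell* of a vertex is $y$, and its *level* is $\ell=|z|$, the number of ones in $z$. Let $H\subset\{0,1\}^t$ be the Hamming code, so that $|H|=q$.

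Put $Q=\lfloor qD/d\rfloor-G$. Since $q+4D\le qD/d<2q$, we have $q\le Q<2q$. Also $\lfloor M/2^k\rfloor=Q+G$. We can therefore choose $q_y\in\{Q,Q+1\}$ such that
$$
\sum_yq_y+G2^k=M. \tag{2}
$$

Cell $y$ receives $q$ units of type I, $q_y-q$ of type II, and $G$ of type III. Types I and II are called *local*. One of these $M$ units will be the affine unit.

#### C.2.2. Assigning the vertices

Every unit is assigned a *block* and one or more *pivots*. A local unit in cell $y$ is also assigned *side points* $p_1,\dots,p_k$, with $p_i$ in cell $y\oplus e_i$.

**Type I.** There is one unit $(h,y)$ for each $h\in H$. Its block is $\{0\}\times\operatorname{St}(h)\times\{y\}$. Its seven pivots are
$$(e_a,\;\bar h\oplus e_a,\;y),\qquad a=1,\dots,7.$$
The unit $(0,0)$ is the affine unit.

**Type II.** These units use $q_y-q\le q$ distinct words $h\in H$. Let
$$
o(z):=z_1+0.5z_2-0.2z_3-0.8(z_4+z_5+z_6+z_7).
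$$
The block is $\{(z,u,y):|z|=2,\ o(z)>\delta(u,h)\}$, and the pivot is $(e_5+e_6+e_7,\bar h,y)$.

Explicitly, the block has $u\in\operatorname{St}(h)$ when $z=e_1+e_2$. It has $u=h$ when $z=e_2+e_3$, or when $z=e_1+e_a$ with $3\le a\le7$. These seven vectors $z$ are linearly independent. So for both local types, the block and pivots form an affine basis of the cell, of size $t+8$.

**Type III.** Choose distinct nonzero vectors $\sigma_1,\dots,\sigma_k\in\mathbb F_2^{\log_2D}$, and give cell $y$ the color $\chi(y)=\sum_iy_i\sigma_i$. Distinct cells of the same color are at distance at least three. By (1), $H$ contains the following pairwise disjoint sets:

- a set $H_\chi$ of $G$ words for each of the $D$ colors;
- a set $H'$ of $3D$ words;
- a single word $h^\ast$.

Cell $y$ has one type III unit for each center $\xi=(h,y)$ with $h\in H_{\chi(y)}$. All centers are at pairwise distance at least three. The block is
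$$
\big(\{\bar e_1\}\times\operatorname{St}(\xi)\big)\cup\{(\bar e_a,\xi):2\le a\le7\},
$$
where the star is taken in $\{0,1\}^{t+k}$. It has $n$ points. Together, these blocks occupy exactly $G(t+7)+Gk=Gn$ points of each cell.

We center $R$ at $c=(\mathbf 1,h^\ast,0)$. All the sets chosen so far are disjoint. Their levels, and that of the pivots to be chosen next, are as follows.

| Type | Block level | Pivot level |
|---|---|---|
| I | 0 | 1 |
| II | 2 | 3 |
| III | 6 | 7 |

**Type III pivots.** Let $R_y$ be the part of $R$ in cell $y$, and define
$$
L_y:=2^{t+7}-(t+8)q_y-\sum_{i=1}^kq_{y\oplus e_i}-Gn-|R_y| .
$$
Since $Gd\le2^{t+7}-dQ<Gd+d$, we have
$$0\le G-2d\le L_y\le G+d\le3D.$$
By (2), $\sum_yL_y=G2^k$. In each cell $y$, choose $L_y$ points $(\mathbf 1,h,y)$ with $h\in H'$. Assign these points as pivots to the type III units by an arbitrary bijection.

**Side points.** By the definition of $L_y$, the number of unassigned points outside $R$ in cell $y$ equals the number of local units in adjacent cells. We match the two sets subject to two conditions.

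- **(S1)** A point of level 1, 2 or 3 with $u\in\operatorname{St}(h)$ goes to a type I unit with word $h$.
- **(S2)** The side points of the affine unit are $(e_1,0,e_i)$, for $i=1,\dots,k$.

For each $h$, the cell has at most $63(t+1)-7$ unassigned points covered by (S1), because seven such positions are type I pivots. There are $k$ eligible units, so (1) shows that (S1) can be met. The points in (S2) are unassigned and are compatible with (S1). We match the remaining points arbitrarily.

Level 0 is exhausted by blocks, so every side point has level at least 1. The side points of type II units have level at least 4.

#### C.2.3. Reducing the system

We apply Lemmas 1 and 2 in four steps. After a unit pins a set $P$, the common zeros of its space form the affine hull of $P$. Admissibility thus requires that this hull contain no remaining vertex.

**Step 1 (Side points).** Each hidden local unit pins its side points. If an affine combination $\sum_i\lambda_ip_i$ is a vertex, its $y$-coordinates force every $\lambda_i\in\{0,1\}$. Hence it is one of the $p_i$, and admissibility is preserved.

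For such a unit in cell $y$, the remaining space consists of the functions
$$
\tilde v(z,u,y\oplus\mathbf 1_I)=v(z,u)-\sum_{i\in I}v(p_i),\qquad I\subseteq\{1,\dots,k\}. \tag{3}
$$
Here $v$ is any affine function of $(z,u)$, and $v(p_i)$ is evaluated at the $(z,u)$-part of $p_i$.

**Step 2 (Type III).** Each type III unit pins its pivot. This preserves admissibility and empties level 7. Consider a unit with center $\xi$, and let $\Delta\ge3$ be the distance from $\xi$ to the $(u,y)$-part of its pivot. Put
$$
w=\Delta-\delta\big((u,y),\xi\big)-\big(\Delta-\tfrac32\big)(1-z_1)-\big(\Delta-\tfrac12\big)\sum_{a=2}^7(1-z_a).
$$
This function vanishes at the pivot. At level 6, it is positive on the unit's block and negative elsewhere. At lower levels, it is at most $2-\Delta<0$. The block and pivot form an affine basis, so Lemma 1 applies. After all type III blocks are peeled, only levels at most 3 remain.

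**Step 3 (Type II).** Each type II unit pins its pivot. No other vertex in its own cell is a common zero of its space. For other cells, take $v=|z|-3$ in (3). The side points have level at least 4, so $\tilde v<0$ at every remaining vertex there. Thus admissibility is preserved.

Once all these pivots are pinned, only levels at most 2 remain. For a unit with word $h$, take
$$
v=o(z)-\delta(u,h)+(t+2.4)(|z|-2).
$$
This function vanishes at the pivot. Among the remaining vertices of the unit's cell, it is positive on the block and negative elsewhere. It is at most $1.5$ at levels at most 2. Since $o\ge-3.4$, it is at least $t+1.4$ at every side point. By (3), $\tilde v<0$ at all remaining vertices of other cells. We can therefore peel every type II block.

**Step 4 (Type I pivots).** The remaining vertices are all of level 0, the type I pivots, and the points in (S2). Each hidden type I unit $(h,y)$ now pins its seven pivots. These pivots and its side points are affinely independent. It suffices to show that their affine hull contains no other remaining vertex.

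Let $\eta(u):=u\oplus\bar h$. Each coordinate $\eta_b$ is affine in $u$. The following functions vanish at all seven pivots:
$$
|z|-1,\qquad \eta_b(u)-z_b\quad(b\le7),\qquad \eta_b(u)\quad(b>7).
$$
Suppose that their extensions (3) all vanish at a remaining vertex $x=(z,u,y\oplus\mathbf 1_I)$.

The first function forces $x$, and every $p_i$ with $i\in I$, to have level 1. By (S1), the vector $\eta$ at each such $p_i$ has at most one zero coordinate. If $|I|\ge2$, two of these vectors both equal one at some coordinate $b>7$. This would force $\eta_b(u)\ge2$, so $|I|\le1$. If $I=\emptyset$, then $x$ is one of the unit's own pivots.

Finally, let $I=\{i\}$. Write $z=e_{a'}$ and $p_i=(e_a,u_i,y\oplus e_i)$. Then
$$
\eta(u)=\eta(u_i)-e_a+e_{a'} .
$$
If $a=a'$, then $x=p_i$, which has already been deleted. If $a\ne a'$, we must have $\eta_{a'}(u_i)=0$. This gives $u_i=h\oplus e_{a'}$ and $(z,u)=(e_{a'},h\oplus e_a)$. Such a vertex is not a pivot, because no two codewords are at distance two. It is not a point in (S2), because no codeword has weight one. Admissibility follows.

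#### C.2.4. Solving the last system

The vertices left are all of level 0, together with the $7+k$ pivots and side points of the affine unit, which have level 1. There are $q2^k(t+1)+7+k$ of them. The parameter space has dimension $d+(q2^k-1)(t+1)$, which is the same number. It therefore suffices to make the Jacobian injective.

For a hidden unit $j=(h,y)$, let $w_j$ be the extension (3) of
$$
v=\tfrac32-\delta(u,h)+\big(t-\tfrac52\big)|z| ,
$$
which vanishes at the unit's pivots. It is at most $3/2$ at level 0 and at most $t-1$ at level 1. Using (S1), its values at the side points satisfy
$$
v(p_i)\ge\begin{cases}t-2,&\ell(p_i)=1,\\ 2t-4.5,&\ell(p_i)\in\{2,3\},\\ 3t-8.5,&\ell(p_i)\ge4.\end{cases}
$$
Two properties follow.

- **(P1)** At level 0, $w_j$ is positive on its own block and negative elsewhere.
- **(P2)** At level 1 of cell $y\oplus\mathbf 1_I$, $w_j$ is negative if some $p_i$ with $i\in I$ has level at least 2.

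Both are strict. By admissibility, we may perturb $w_j$ within its space so that it has no zero on the remaining vertices while both properties persist.

Suppose that $g+\sum_j\mathbf 1[w_j>0]\,\tilde v_j$ vanishes on the remaining vertices, where $g\in\mathcal A$ and each $\tilde v_j$ lies in its unit's space. By (P1), $g$ vanishes on the block of the affine unit. Hence $g=\gamma\cdot z+\alpha\cdot y$ for some vectors $\gamma,\alpha$.

Again by (P1), $v_j=-\alpha\cdot y$ on the block of $j=(h,y)$. It also vanishes at the pivots. The block and pivots form an affine basis of the cell, so
$$
v_j=(\alpha\cdot y)(|z|-1).
$$
Consider a remaining vertex of level 1. By (P2) and (3), either unit $j$ is inactive there or $\tilde v_j$ is zero there. Thus $g$ itself vanishes at all $7+k$ such vertices.

The seven pivots of the affine unit give $\gamma=0$. Its side points $(e_1,0,e_i)$ then give $\alpha=0$. Therefore $g=0$ and every $\tilde v_j=0$.

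The last system is solvable. Lemmas 1 and 2 carry solvability back to the original system, which proves the claim and the theorem. ∎

### C.3. Proof of Corollary 3

For $\theta=(a,w_1,\dots,w_m)$, define the following functions on the cube:
$$
F(\theta)=a+\sum_j[w_j]_+,\qquad F_\beta(\theta)=a+\frac1\beta\sum_j\log\big(1+e^{\beta w_j}\big).
$$
Then $\|F_\beta(\theta)-F(\theta)\|_\infty\le\epsilon_\beta:=m\log(2)/\beta$. The RBM represents the distribution proportional to $e^{\beta f}$ exactly when $f$ lies in the image of $F_\beta$.

Since $T_m(\{0,1\}^n)$ is closed, it contains every function representable at low temperature. A nonempty interior therefore requires $(m+1)d\ge2^n$.

Conversely, suppose that $(m+1)d\ge2^n$. By Theorem 2, $F$ agrees with a surjective linear map $J$ on some nonempty open parameter set $\Theta$. Let $K$ be a linear right inverse of $J$, and fix $f=J\theta$ with $\theta\in\Theta$. For large $\beta$, we have $\theta+Ke\in\Theta$ whenever $\|e\|_\infty\le\epsilon_\beta$. The continuous map
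$$
e\longmapsto F(\theta+Ke)-F_\beta(\theta+Ke)
$$
sends this ball into itself, so it has a fixed point by Brouwer's theorem. At that point, $F_\beta(\theta+Ke)=f+e-e=f$. Hence every element of the open set $J\Theta$ is representable at low temperature. ∎
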